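\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\B}{\mathbb B}
\newcommand{\cA}{\mathcal A}
\newcommand{\cE}{\mathcal E}
\newcommand{\eps}{\epsilon}
\newcommand{\one}{\mathbf 1}
\newcommand{\GG}{\mathrm{GG}}

\begin{document}
\title{Approximate Ultrametricity with Rates Polynomial in the Ghirlanda--Guerra Error}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{spin glasses, ultrametricity, Ghirlanda--Guerra identities, Ruelle cascades}

\begin{abstract}
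Let a random probability measure on the unit ball of a Hilbert space satisfy the Ghirlanda--Guerra identities up to an error $\delta$, for Lipschitz test functions and at most $1/\delta$ replicas. Fix finitely many overlap levels, with overlap mass at least $x>0$ below them and at least $\gamma>0$ slightly above them. We prove that the measure decomposes into nested clusters at these levels, with tolerance $\delta^{cx}$ in the overlaps and error $O(\delta^{cx\gamma})$ in the masses. If there is also overlap mass between the levels, the cluster weights are within $O(\delta^{cx\gamma})$ of a Ruelle Probability Cascade. This makes Jagannath's approximate ultrametricity theorem effective, without assuming a rate for ultrametricity or the existence of a limit. The exponent of the tolerance is optimal up to a universal factor. With no condition on the levels, we show that ultrametricity fails by $\rho$ with probability $O(\log^2(2/\rho)/\log^2(1/\delta))$, which is sharp for $\delta\le\rho\le\log^{-2}(1/\delta)$.
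\end{abstract}
\maketitle

\section{Introduction}

M\'ezard, Parisi, Sourlas, Toulouse and Virasoro \cite{MPSTV} proposed that the Gibbs measure of a mean field spin glass splits into pure states which sit at the leaves of a tree. In the limit of infinitely many spins this is explained by Panchenko's theorem \cite{PanUlt}: the Ghirlanda--Guerra identities \cite{GG} imply ultrametricity. In a finite system the identities hold only approximately. Following Talagrand's construction of pure states \cite{Tal}, Jagannath \cite{Jag} proved that if the error in the identities tends to zero and the overlap distribution converges, then the measures decompose into nested clusters whose weights converge to a Ruelle Probability Cascade (RPC). His proof passes through the limiting measure, and so it leaves the following question open.
\begin{quote}
How accurate is the cluster decomposition, in terms of the accuracy of the identities?
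\end{quote}

The quantitative results that we know of take a rate for ultrametricity as an input. In \cite[Theorem 1.2.5]{Jag} it is assumed that certain overlap probabilities, including those of non-ultrametric triples, converge at a rate $D(N)$. The resulting errors are a negative power of $\log\log\log(1/D(N))$. Chatterjee and Sloman \cite{CS} showed that ultrametricity on average is by itself enough to produce clusters. Effective bounds for fitting a tree were given by Yim and Gilbert \cite{YG}, and Yim \cite{Yim} obtained a square-root bound in the setting of \cite{CS}. In another direction, Aronow and Lopatto \cite{AL} established the identities and the limiting overlap structure for unperturbed mixed even $p$-spin models.

We start from the identities alone. At the levels considered in \cite{Jag}, we show that all errors in the decomposition, and the distance from its weights to an RPC, are bounded by a power of the error in the identities. The main step is a version of Panchenko's theorem with polynomial bounds. Its proof uses finitely many replicas and does not rely on Panchenko's theorem, his invariance principle, or the Dovbysh--Sudakov representation.

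\subsection{Approximate identities and clusters}
Let $\mu$ be a random probability measure on the unit ball $\B$ of $\ell_2$. Given $\mu$, draw i.i.d.\ replicas $(\sigma^i)$ from it, and write $R_{ij}=(\sigma^i,\sigma^j)$ and $R^n=(R_{ij})_{1\le i<j\le n}$. The symbols $\PP$ and $\E$ refer to both $\mu$ and the replicas, and $\zeta$ is the law of $R_{12}$ under $\PP$. Throughout, $\delta\in(0,1/2]$, $L=\log(1/\delta)$, and $C$ is a universal constant which may change from line to line.

\begin{defn}
We say that $\mu$ satisfies $\GG(\delta)$ if
\begin{equation}\label{eq:GG}
\Big|\E f(R^n)\Big(\psi(R_{1,n+1})-\frac1n\int\psi\,d\zeta-\frac1n\sum_{k=2}^n\psi(R_{1k})\Big)\Big|\le\delta
\end{equation}
for all $2\le n\le1/\delta$ and all $f,\psi$ that are bounded by $1$ and $1$-Lipschitz for the maximum norm.
\end{defn}

The Approximate Ghirlanda--Guerra identities of \cite{Jag} ask that, along a sequence $(\mu_N)$, the left side of \eqref{eq:GG} tend to zero for each fixed $n$, bounded Borel $f$ and continuous $\psi$. By the Arzel\`a--Ascoli theorem, the convergence is then uniform over our test functions for each $n$. Every such sequence therefore satisfies $\GG(\delta_N)$ for large $N$, with some $\delta_N\to0$.

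Let $\cA_r=\bigcup_{k=0}^r\N^k$ and $\tau_m=\bigcup_{k=0}^r[m]^k$ be the infinite and the $m$-ary rooted trees of depth $r$, and let $|\alpha|$ be the depth of a vertex.

\begin{defn}
A \emph{cluster family} on $\tau_m$ is a collection of Borel sets $(C_\alpha)_{\alpha\in\tau_m}$, possibly empty, such that $C_\emptyset=\B$ and the sets of the children of $\alpha$ are disjoint subsets of $C_\alpha$. We put $C_\alpha=\emptyset$ for $\alpha\in\cA_r\setminus\tau_m$. We write $\sigma\sim_k\sigma'$ if some $C_\alpha$ with $|\alpha|=k$ contains both points.
\end{defn}

As in \cite{Jag}, our clusters depend on $\mu$ and on an auxiliary sample from it. The replicas used to test them are drawn from $\mu$ independently of that sample.

\subsection{Statement of main results}
The definition of the RPC is recalled in the Appendix.

\begin{thm}\label{thm:main}
Let $\mu$ satisfy $\GG(\delta)$, let $x,\gamma\in(0,1)$, and set
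\[
a=\delta^{x/2200},\qquad m=\lceil a^{-1/16}\rceil,\qquad \eps_*=Cr^3\delta^{x\gamma/35200}.
\]
Let $q_1<\dots<q_r$ satisfy $\zeta(-\infty,q_1]\ge x$ and $\zeta[q_r+a,\infty)\ge\gamma$. Then there are non-random $t_1<\dots<t_r$ with $t_k\in(q_k,q_k+a)$, and a random cluster family on $\tau_m$, with the following properties.
\begin{enumerate}
\item The clusters exhaust the measure:
\[
\E\Big(1-\sum_{|\alpha|=r}\mu(C_\alpha)\Big)\le\eps_*.
\]
\item The clusters agree with the overlaps:
\[
\PP\big(\exists k\le r:\ \one\{\sigma^1\sim_k\sigma^2\}\ne\one\{R_{12}\ge t_k\}\big)\le\eps_*.
\]
\item Suppose that the numbers $\theta_k=\zeta(-\infty,t_k)$ are distinct. Then there is a coupling with the weights $(v_\alpha)$ of an RPC with parameters $(\theta_k)$, and a random automorphism $\pi$ of the rooted tree $\cA_r$, such that
\[
\E\sum_{\alpha\in\cA_r}|\mu(C_\alpha)-v_{\pi(\alpha)}|\le\eps_*.
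\]
\end{enumerate}
\end{thm}

For sequences of measures, Markov's inequality gives the following.

\begin{cor}\label{cor:seq}
Let $\mu_N$ satisfy $\GG(\delta_N)$ with $\delta_N\to0$, and let the overlap laws converge weakly to $\zeta_\infty$. Let $q_1<\dots<q_r$ be continuity points of $\zeta_\infty$, and let $0<x<\zeta_\infty(-\infty,q_1]$ and $0<\gamma<\zeta_\infty[q_r,\infty)$. Put
\[
a_N=\delta_N^{x/2200},\qquad m_N=\lceil a_N^{-1/16}\rceil,\qquad b_N=Cr^{3/2}\delta_N^{x\gamma/70400}.
\]
For large $N$, with probability at least $1-2b_N$, there is a cluster family on $\tau_{m_N}$ whose leaves have total mass at least $1-b_N$ and such that, for every $k$,
\[
\mu_N^{\otimes2}\big(\sigma^1\sim_k\sigma^2,\ R_{12}\le q_k-a_N\big)+
\mu_N^{\otimes2}\big(\sigma^1\not\sim_k\sigma^2,\ R_{12}\ge q_k+a_N\big)\le b_N.
\]
\end{cor}

Such $x$ and $\gamma$ exist for every sequence $(q_k)$ that is admissible in the sense of \cite{Jag}. Thus the corollary contains the main theorem of that paper, \cite[Theorem 1.2.2]{Jag}, and supplies polynomial rates under the same hypotheses. Part (3) of Theorem \ref{thm:main} is a quantitative counterpart of \cite[Theorem 1.2.4]{Jag}.

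These results rest on an estimate for the event
\[
U_\rho=\{R_{23}\le R_{12}\wedge R_{13}-\rho\}.
\]

\begin{thm}\label{thm:ult}
Let $\mu$ satisfy $\GG(\delta)$ and let $\rho\in(0,1]$.
\begin{enumerate}
\item If $\zeta(-\infty,q]\ge x$, then $\PP(U_\rho,\ R_{12}\vee R_{13}\ge q)\le C\rho^{-10}\delta^{x/100}$.
\item With no condition on $\zeta$, we have $\PP(U_\rho)\le C\log^2(2/\rho)/L^2$.
\end{enumerate}
\end{thm}

The exponent of $\delta$ in (1) does not depend on $\rho$. This is what allows us to take $\rho$ to be a power of $\delta$. Letting $\delta\to0$ in (2) recovers Panchenko's theorem. We have not optimized the numerical constants, but the form of both bounds is correct.

\begin{thm}\label{thm:lower}\leavevmode
\begin{enumerate}
\item Let $x\in(0,1/4]$. For all sufficiently small $\delta$, depending on $x$, there is a $\mu$ satisfying $\GG(\delta)$ with $\zeta\{0\}\ge x$, $\zeta\{1\}\ge1/4$ and
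\[
\PP\big(R_{23}=0,\ R_{12}=R_{13}\ge2\delta^{13x}\big)\ge x^2/4.
\]
\item For all sufficiently small $\delta$ and all $\rho\in[\delta,L^{-2}]$, there is a $\mu$ satisfying $\GG(\delta)$ with $\PP(U_\rho)\ge C^{-1}\log^2(2/\rho)/L^2$.
\end{enumerate}
\end{thm}

In the first example take $r=1$ and $q_1=\delta^{13x}$. Since $\sim_1$ is transitive, the probability in Theorem \ref{thm:main}(2) is at least $x^2/12$ for every cluster family and every $t_1\in[q_1,q_1+\delta^{13x}]$. Hence the tolerance $\delta^{x/2200}$ cannot be replaced by $\delta^{13x}$. In particular, no exponent independent of $x$ is possible.

\begin{rem}
The results apply to the Gibbs measures of every model for which the Approximate Ghirlanda--Guerra identities are known, such as the generic mixed $p$-spin models \cite{PanBook}. The rates are in terms of $\delta_N$, which we do not estimate for particular models. The usual estimates concern monomials $\psi$, and passing from these to Lipschitz functions is costly. We therefore do not claim a rate polynomial in the number of spins.
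\end{rem}

\subsection{Organization of the paper}
Section \ref{sec:prelim} contains a discretization lemma and an outline of the proofs. Theorem \ref{thm:ult} is proved in Section \ref{sec:ult}. We construct the clusters in Section \ref{sec:clust} and compare their weights with an RPC in Section \ref{sec:rpc}. Theorem \ref{thm:lower} is proved in Section \ref{sec:lower}.

\section{Preliminaries}\label{sec:prelim}

\subsection{The identities as an urn scheme}
The exact identities say that each row of the overlap array is extended according to the P\'olya urn rule of \cite{BM}. We need this statement for indicator functions. A nonempty locally finite set $T\subset\R$ cuts $\R$ into intervals, closed on the left and open on the right, which we call \emph{cells}. Put
\[
\beta(T)=\zeta\{t:\operatorname{dist}(t,T)\le\delta^{1/3}\}.
\]

\begin{lem}\label{lem:urn}
Let $\mu$ satisfy $\GG(\delta)$. Let $V$ be a set of $n\le1/\delta$ replica indices, $v\in V$ and $w\notin V$. Let $A$ be a union of cells, and let $f$, with $|f|\le1$, depend only on the cells containing the overlaps $R_{ij}$ for distinct $i,j\in V$. Then
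\[
\Big|\E f\Big(\one\{R_{vw}\in A\}-\frac{\zeta(A)+\#\{i\in V\setminus\{v\}:R_{vi}\in A\}}{n}\Big)\Big|\le\delta^{1/3}+n^2\beta(T).
\]
\end{lem}

\begin{proof}
The case $n=1$ is the definition of $\zeta$. For $n\ge2$, exchangeability lets us take $V=[n]$, $v=1$ and $w=n+1$. Put
\[
d(t)=1\wedge\delta^{-1/3}\operatorname{dist}(t,T),\qquad \tilde\psi=d\,\one_A,\qquad \tilde f=f\min_{i<j}d(R_{ij}).
\]
Both $\tilde\psi$ and $\tilde f$ are $\delta^{-1/3}$-Lipschitz. This is clear for two arguments lying in the same cells. Otherwise some coordinate takes values $t,t'$ in different cells, and then $d(t)+d(t')\le\delta^{-1/3}|t-t'|$. So the left side of \eqref{eq:GG} for $(\tilde f,\tilde\psi)$ is at most $\delta^{1/3}$. Replacing $\tilde f$ by $f$ costs at most $\binom n2\beta(T)$, and replacing $\tilde\psi$ by $\one_A$ costs at most $2\beta(T)$.
\end{proof}

\subsection{Outline of the proofs}
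Panchenko \cite{PanUlt} starts from a non-ultrametric triangle and duplicates its vertices many times. The copies of the two closest vertices then have almost the same barycenter, although the third vertex distinguishes them. We use the same contradiction (Lemma \ref{lem:geom}). Our Lemma \ref{lem:fresh} is a counting version of his duplication step, whose gain is also governed by the overlap mass below the given level.

The difference is in how the copies are produced. About $\rho^{-2}$ of them are needed. If they are added one at a time, with a loss at each step, then the exponent of $\delta$ deteriorates as $\rho\to0$. We produce all copies of the first vertex at once, and then all copies of the second vertex at once. In between, we discard the replicas that have the wrong overlap with the second vertex, and the urn rule shows that this has only a polynomial cost (Lemma \ref{lem:transfer}).

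The clusters are then built from balls around sampled points, as in \cite{Jag} and in the pivot method of \cite{ACN}. For the weights, we track the errors in the recursion of Baffioni and Rosati \cite{BR}, which computes the law of an ultrametric array from the identities.

\section{Quantitative Ultrametricity}\label{sec:ult}

In this section we prove Theorem \ref{thm:ult}. Set
\[
\eta=\rho^2/16,\qquad s=\lceil16/\rho^2\rceil,\qquad K=\lfloor\delta^{-1/50}\rfloor,\qquad M=2K.
\]
We may assume $K\ge3$, since otherwise the theorem holds by enlarging $C$. Averaging over $u\in[0,\eta]$ gives a grid $T=u+\eta\mathbb Z$ with $\beta(T)\le2\delta^{1/3}/\eta$. For this grid, Lemma \ref{lem:urn} holds for all $n\le4K^3$ with error at most
\begin{equation}\label{eq:eps}
\eps=CK^6\rho^{-2}\delta^{1/3}.
\end{equation}
For $i\neq j$, let $X_{ij}$ be the grid point with $X_{ij}-\eta\le R_{ij}<X_{ij}$. Besides the integers, we use two further replica indices, $o$ and $h$.

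\begin{prop}\label{prop:triple}
Let $c_1<c_2\le c$ be grid points with $c_2-c_1\ge\rho-\eta$, and let $x=\zeta(-\infty,c)$. Then
\[
\PP(X_{o1}=c_1,\ X_{oh}=c_2,\ X_{h1}=c)\le C\rho^{-4}\delta^{x/100}L^{-2}.
\]
\end{prop}

We keep this notation until the proposition is proved. If $x=0$ the probability vanishes, so we assume $x>0$. In particular $c>-1$.

\subsection{Technical lemmas}
Call two distinct indices $i,j$ \emph{far} if $X_{ij}\le c$, that is, if $R_{ij}<c$. A member of an ordered list of indices is \emph{fresh} if it is far from all earlier members. The fresh members of a list are pairwise far. A \emph{fan with apex $v$} is a set $B\not\ni v$ of $s$ pairwise far indices such that $X_{vi}=c_1$ for all $i\in B$.

\begin{lem}\label{lem:geom}
Let $B$ be a fan with apex $v$. There are no $s$ pairwise far indices $j\notin B\cup\{v\}$ which all satisfy $X_{vj}\ge c_2$ and $X_{ij}=c$ for every $i\in B$.
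\end{lem}

\begin{proof}
Suppose there are. Let $y$ be the barycenter of the replicas in $B$, and $z$ that of the replicas $j$. Then $\|y\|^2$ and $\|z\|^2$ are at most $1/s+(1-1/s)c\le c+2/s$, and $(y,z)\ge c-\eta$. Hence
\[
\|z-y\|^2\le4/s+2\eta\le3\rho^2/8.
\]
But $\|z-y\|\ge(\sigma^v,z-y)\ge c_2-\eta-c_1\ge7\rho/8$, a contradiction.
\end{proof}

Define $\Lambda_n=\prod_{l=1}^{n-1}(1+x/l)$. Since $(1+1/l)^x\le1+x/l\le e^{x/l}$, we have
\begin{equation}\label{eq:Lambda}
\Lambda_{n+1}-\Lambda_n=\frac{x\Lambda_n}{n},\qquad
\frac{\Lambda_{n+J}}{\Lambda_n}\ge\Big(\frac{n+J}{n}\Big)^x,\qquad \Lambda_n\le en^x.
\end{equation}

\begin{lem}\label{lem:fresh}
Let $V$ be a set of $n\ge1$ indices, and let $w_1,\dots,w_J$ be a list of further indices, with $n+J\le4K^3$. Let $F(w)\in[0,1]$ be a function of the array $X$ on $V\cup\{w\}$ which vanishes unless $w$ is far from every element of $V$. Then
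\[
\Big|\E\sum_{j=1}^JF(w_j)\one\{w_j\text{ is fresh}\}-\frac nx\Big(\frac{\Lambda_{n+J}}{\Lambda_n}-1\Big)\E F(w_1)\Big|\le J^2\eps.
\]
\end{lem}

\begin{proof}
Fix $j$. Start from $V\cup\{w_j\}$ and add $w_1,\dots,w_{j-1}$ one at a time, applying Lemma \ref{lem:urn} with $v=w_j$ and $A=(-\infty,c)$. When $l$ indices are present and $w_j$ is far from the others, the urn factor is $(l-1+x)/l$. So the $j$th term is within $(j-1)\eps$ of
\[
\E F(w_1)\prod_{l=n+1}^{n+j-1}\frac{l-1+x}{l}=\E F(w_1)\,\frac{n}{\Lambda_n}\,\frac{\Lambda_{n+j-1}}{n+j-1}.
\]
Sum over $j$, using the first identity in \eqref{eq:Lambda}.
\end{proof}

Let $Z_k$ be the number of fresh members of the list $1,\dots,k$. Taking $V=\{1\}$ and $F(w)=\one\{X_{1w}\le c\}$ gives
\begin{equation}\label{eq:Z}
\E Z_k\le\Lambda_k+k^2\eps\qquad(k\le M).
\end{equation}
Put
\[
\lambda=\frac{x}{K^x-1}\le\frac1{\log K}\le1,\qquad \lambda'=s\lambda K^{-x}.
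\]

\begin{cor}\label{cor:dup}
Let $V$ be a set of $n$ indices, $1\le n\le M+1$, and let $W\in[0,M]$ be a function of $X$ on $V$. For $w\notin V$, let $\cE(w)$ be a condition on the array $X$ on $V\cup\{w\}$ which forces $w$ to be far from every element of $V$. Suppose that, when $W>0$, no $s$ pairwise far indices can all satisfy $\cE$. Then
\[
\E[W;\cE(w)]\le\frac{\lambda'}{n}\,\E W+CK^6\eps.
\]
\end{cor}

\begin{proof}
Apply Lemma \ref{lem:fresh} with $F(w)=W\one_{\cE(w)}/M$ and $J=nK^2$. Note that $n+J\le4K^3$. The sum over fresh indices is at most $sW/M$. By \eqref{eq:Lambda}, the coefficient of $\E F(w_1)$ is at least $n(K^{2x}-1)/x\ge nK^x/\lambda$. The resulting error is at most $MnK^4\eps$.
\end{proof}

The next lemma discards the replicas whose rounded overlap with $h$ is not $c$. Let
\[
S=\{i\in[M]:X_{hi}=c\},\qquad H_k=\{X_{hi}=c\text{ for all }i\in[k]\},
\]
with $S$ listed in increasing order. Put $g=1$ if $c_2<c$, and $g=1/(M+1)$ if $c_2=c$.

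\begin{lem}\label{lem:transfer}
Let $1\le k\le M$. Let $F(i_1,\dots,i_k)\in[0,M]$ be a function of the array $X$ on $(o,h,i_1,\dots,i_k)$ which vanishes unless $X_{oh}=c_2$. Then
\[
\E[F(S);|S|=k]\le g\,(k+1)\,\E[F(1,\dots,k);H_k]+CK^4\eps.
\]
\end{lem}

\begin{proof}
Let $\chi=\one\{c_2<c\}$, $S_l=S\cap[l]$ and $p_l=\E[F(S_l);|S_l|=k]$ for $k\le l\le M$. By exchangeability, all $k$-subsets of $[l+1]$ contribute equally to $p_{l+1}$. This gives the equality in
\[
\frac{l+1-k}{l+1}\,p_{l+1}=\E[F(S_l);|S_l|=k,\ X_{h,l+1}\ne c]\le\frac{1+(l-k)+\chi}{l+2}\,p_l+M\eps.
\]
The inequality is Lemma \ref{lem:urn} with $V=\{o,h\}\cup[l]$, $v=h$ and $A=\R\setminus[c-\eta,c)$. Setting $g_l=(l-k+1)^\chi/(l+1)$, we can rewrite it as
\[
p_{l+1}\le\frac{g_{l+1}}{g_l}\,p_l+M^2\eps.
\]
Iterate from $l=k$ to $l=M-1$, and use $g_k=1/(k+1)$, $g_M\le g$ and $g_l\ge1/(M+1)$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:triple}}
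Call the probability in the statement $p$. Let $N$ be the number of fresh members $i$ of the list $1,\dots,M$ with $(X_{oi},X_{oh},X_{hi})=(c_1,c_2,c)$. Apply Lemma \ref{lem:fresh} with $V=\{o,h\}$ and $J=M$. The coefficient there is at least $1/\lambda$. Since $N=0$ unless $X_{oh}=c_2$, which has probability at most $x$, we get
\begin{equation}\label{eq:first}
p/\lambda\le\E N+M^2\eps\le sx+\E[N;N\ge s]+M^2\eps.
\end{equation}

Let $O_k$ be the event that $[k]$ contains a fan with apex $o$. If $N\ge s$, then $X_{oh}=c_2$ and $S$ contains a fan with apex $o$. Moreover, every index counted by $N$ is a fresh member of the list $S$. Lemma \ref{lem:transfer} therefore gives
\begin{equation}\label{eq:second}
\E[N;N\ge s]\le\Sigma+CK^5\eps,\qquad
\Sigma=g\sum_{k=1}^M(k+1)\,\E[Z_k;O_k\cap H_k,\ X_{oh}=c_2].
\end{equation}
Let $E\subset O_k$ be an event determined by $X$ on $V=\{o\}\cup[k]$. By Lemma \ref{lem:geom}, Corollary \ref{cor:dup} applies with $W=Z_k\one_E$ and $\cE(h)=H_k\cap\{X_{oh}=c_2\}$. Thus
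\begin{equation}\label{eq:third}
(k+1)\,\E[Z_k;E\cap H_k,\ X_{oh}=c_2]\le\lambda'\,\E[Z_k;E]+CK^7\eps.
\end{equation}

\emph{Case 1: $c_2=c$.} Here $g=1/(M+1)$. Taking $E=O_k$ in \eqref{eq:third} gives $\Sigma\le\lambda'\E Z_M+CK^7\eps$.

\emph{Case 2: $c_2<c$.} Here $g=1$. Let $G_k$ be the event that $[k]$ contains a fan together with its apex. These events increase with $k$. Renaming $o$ as $k+1$ shows that
\[
\E[Z_k;O_k\setminus G_k]\le\E[Z_k;G_{k+1}\setminus G_k]\le\E[Z_M;G_{k+1}\setminus G_k].
\]
The events $G_{k+1}\setminus G_k$ are disjoint. By \eqref{eq:third} with $E=O_k\setminus G_k$, the events $O_k\setminus G_k$ therefore contribute at most $\lambda'\E Z_M+CK^8\eps$ to $\Sigma$ in total.

To bound the contribution of $G_k$, apply Lemma \ref{lem:urn} with $V=\{h\}\cup[k]$, $v=h$, $w=o$ and $A=[c_2-\eta,c_2)$. We have $\zeta(A)\le x$, and on $H_k$ none of the overlaps $R_{hi}$, $i\in[k]$, lies in $A$. Hence
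\begin{align*}
(k+1)\,\E[Z_k;G_k\cap H_k,\ X_{oh}=c_2]&\le x\,\E[Z_k;G_k\cap H_k]+CK^2\eps\\
&\le\lambda'\,\frac{x\,\E Z_k}{k}+CK^6\eps.
\end{align*}
The second line is Corollary \ref{cor:dup} with $V=[k]$, $W=Z_k\one_{G_k}$ and $\cE(h)=H_k$. Its hypothesis follows from Lemma \ref{lem:geom}, because the apex $v$ now lies in $[k]$, so that $X_{vh}=c\ge c_2$. Note also that $\sum_{k\le M}x\Lambda_k/k\le\Lambda_{M+1}$ by \eqref{eq:Lambda}.

In both cases, \eqref{eq:Z} and the bound $\Lambda_{M+1}\le CK^x$ yield
\[
\Sigma\le2\lambda'\Lambda_{M+1}+CsK^8\eps\le Cs(\lambda+K^8\eps).
\]
Combining this with \eqref{eq:first} and \eqref{eq:second}, we obtain $p\le Cs(\lambda x+\lambda^2+K^8\eps)$. With $y=x\log K$,
\[
\lambda x+\lambda^2=\frac1{\log^2K}\Big(\frac{y^2}{e^y-1}+\frac{y^2}{(e^y-1)^2}\Big)\le\frac{Ce^{-y/2}}{\log^2K}\le C\delta^{x/100}L^{-2}.
\]
By \eqref{eq:eps}, $K^8\eps\le C\rho^{-2}\delta^{4/75}\le C\rho^{-2}\delta^{x/100}L^{-2}$. Since $s\le C\rho^{-2}$, the proposition follows. \qed

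\subsection{Proof of Theorem \ref{thm:ult}}
The event $U_\rho$ is contained in
\[
\tilde U=\{X_{23}\le X_{12}\wedge X_{13}-\rho+\eta\}.
\]
Each $X_{ij}$ takes at most $C\rho^{-2}$ values. Summing Proposition \ref{prop:triple} over $(c_1,c_2,c)$, with the index $1$ in the role of $h$, gives for every $x\in[0,1]$
\begin{equation}\label{eq:rounded}
\PP\big(\tilde U,\ \zeta(-\infty,X_{12}\vee X_{13})\ge x\big)\le C\rho^{-10}\delta^{x/100}L^{-2}.
\end{equation}
If $R_{12}\vee R_{13}\ge q$, then $X_{12}\vee X_{13}>q$. This proves (1).

For (2), take $x=1000\log(2/\rho)/L$. We may assume $x<1$, as the claim is trivial otherwise. Then $\rho>\delta^{1/1000}$, so $\eps\le CL^{-2}$. Let $q$ be the largest grid point with $x':=\zeta(-\infty,q)\le x$. By \eqref{eq:rounded} and the maximality of $q$,
\begin{equation}\label{eq:top}
\PP(\tilde U,\ R_{12}\vee R_{13}\ge q)\le CL^{-2}.
\end{equation}
The remaining part of $U_\rho$ is contained in $E\cap\{R_{12}\vee R_{13}<q\}$, where $E=\{X_{23}\le q-\rho+\eta\}$. The probability of this intersection equals
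\[
\PP(E,\ R_{12}<q)-\PP(E,\ R_{13}\ge q)+\PP(E,\ R_{12}\wedge R_{13}\ge q).
\]
The last term is bounded by \eqref{eq:top}. On $E$ we have $R_{23}<q$. So, by Lemma \ref{lem:urn} with $V=\{2,3\}$ and $w=1$, the first two probabilities are within $\eps$ of $\PP(E)(1+x')/2$ and $\PP(E)(1-x')/2$. Their difference is at most $x'\PP(E)+2\eps\le x^2+2\eps$. This proves (2). \qed

\section{Hierarchical Clustering}\label{sec:clust}

In this section we prove parts (1) and (2) of Theorem \ref{thm:main}, whose notation we now use. If $\delta>1/32$, the whole theorem holds with empty clusters once $C$ is large. So assume $\delta\le1/32$. Since $2\le m\le2a^{-1/16}$, we then have
\begin{equation}\label{eq:m}
m+m^3\le1/\delta,\qquad m^{15}a\le C/m,\qquad m^{-\gamma}\le\delta^{x\gamma/35200}.
\end{equation}

\subsection{Choice of the levels}
Let $\phi(t)=\PP(R_{23}<t\le R_{12}\wedge R_{13})$. Theorem \ref{thm:ult}(1) with $\rho=a^2=\delta^{x/1100}$ gives
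\[
\int_{q_1}^\infty\phi(t)\,dt=\E\big(R_{12}\wedge R_{13}-R_{23}\vee q_1\big)_+\le\rho+C\rho^{-10}\delta^{x/100}\le Ca^2.
\]
Let $t_k=q_k+u$ and $T=\{t_1,\dots,t_r\}$. If $u$ is uniform on $(0,a)$, then $\sum_k\phi(t_k)$ has mean at most $Cra$, and $\beta(T)$ has mean at most $2r\delta^{1/3}/a\le2ra$. Fix a $u\in(0,a)$ for which both quantities are at most $Cra$. For this $T$, the error in Lemma \ref{lem:urn} is at most $Crn^2a$.

For $i\ne j$ put $Y_{ij}=\#\{k:R_{ij}\ge t_k\}$, and let $Y^n$ be this array on $[n]$. Call $Y^n$ \emph{ultrametric} if, for each $k\in\{0,\dots,r\}$, the relation ``$i=j$ or $Y_{ij}\ge k$'' is an equivalence relation. Its classes are then the \emph{blocks of level $k$}, and blocks of different levels are regarded as distinct. The blocks form a rooted tree of depth $r$. A union bound over triples gives
\begin{equation}\label{eq:notum}
\PP(Y^n\text{ is not ultrametric})\le Crn^3a.
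\end{equation}

\subsection{Construction of the clusters}
We use $\sigma^1,\dots,\sigma^m$ as the auxiliary sample, and $\sigma^{m+1},\sigma^{m+2}$ as the test replicas. For $j\in[m]$ define the disjoint sets
\[
D_j=\{\sigma\in\B:(\sigma,\sigma^j)\ge t_r,\text{ and }(\sigma,\sigma^i)<t_r\text{ for all }i<j\}.
\]
If $Y^m$ is ultrametric, identify its tree of blocks with a subtree of $\tau_m$ by ordering siblings according to their least elements. For a non-root block $\alpha$, let $C_\alpha$ be the union of the $D_j$ with $j$ in that block. All other non-root clusters are empty. If $Y^m$ is not ultrametric, all non-root clusters are empty. In either case we obtain a cluster family.

\begin{proof}[Proof of Theorem \ref{thm:main}(1) and (2)]
Start from the index $m+1$ and add $1,\dots,m$ one at a time, applying Lemma \ref{lem:urn} with $v=m+1$ and $A=(-\infty,t_r)$. Since $\theta_r\le1-\gamma$,
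\begin{equation}\label{eq:missing}
\PP\Big(\sigma^{m+1}\notin\bigcup_jD_j\Big)\le\prod_{l=1}^m\frac{l-1+\theta_r}{l}+Crm^3a\le m^{-\gamma}+Crm^3a.
\end{equation}
Together with \eqref{eq:notum} and \eqref{eq:m}, this proves (1).

Now suppose that $Y^{m+2}$ is ultrametric, $\sigma^{m+1}\in D_i$ and $\sigma^{m+2}\in D_j$. At every level, $m+1$ is equivalent to $i$ and $m+2$ is equivalent to $j$. Hence $R_{m+1,m+2}\ge t_k$ if and only if $i$ and $j$ lie in the same block of level $k$, that is, if and only if $\sigma^{m+1}\sim_k\sigma^{m+2}$. By \eqref{eq:notum} and \eqref{eq:missing}, we are in this situation for some $i,j$ outside an event of probability at most $2m^{-\gamma}+Crm^3a$. This proves (2).
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:seq}]
Since $q_1$ and $q_r$ are continuity points and $a_N\to0$, Theorem \ref{thm:main} applies to $\mu_N$ for large $N$. Apply Markov's inequality at level $b_N=\sqrt{\eps_*}$ to the missing mass in (1) and to the $\mu_N^{\otimes2}$-mass of the event in (2). The two sets in the corollary are disjoint subsets of that event, because $q_k<t_k<q_k+a_N$.
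\end{proof}

\section{Comparison with Ruelle Cascades}\label{sec:rpc}

In this section we prove Theorem \ref{thm:main}(3). Under its hypothesis, $0<\theta_1<\dots<\theta_r<1$. Let $(v_\alpha)$ be the RPC with these parameters, and draw leaves $\alpha^1,\alpha^2,\dots$ independently according to its weights. Let $Y^*_{ij}$ be the depth of the last common ancestor of $\alpha^i$ and $\alpha^j$.

\begin{lem}\label{lem:tv}
For $n\le1/\delta$, the laws of $Y^n$ and $Y^{*n}$ are at total variation distance at most $Cr^2n^5a$.
\end{lem}

\begin{proof}
Let $y$ range over the ultrametric arrays on $[n]$, and put
\[
d_n=\sum_y|\PP(Y^n=y)-\PP(Y^{*n}=y)|.
\]
Set $\theta_0=0$. For a block $B$ of $y$ with level $k$ and least element $v$, let
\[
J_B=\{Y^{n+1}\text{ is ultrametric},\ Y_{v,n+1}\ge k\},\qquad \omega_B=\frac{|B|-\theta_k}{n}.
\]
We claim that
\begin{equation}\label{eq:blocks}
\sum_y\sum_B\big|\PP(Y^n=y,\ J_B)-\omega_B\,\PP(Y^n=y)\big|\le Cr^2n^4a.
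\end{equation}
Indeed, fix one of the at most $n(r+1)$ pairs $(v,k)$. By \eqref{eq:notum}, dropping the ultrametricity condition from $J_B$ changes the corresponding part of the sum by at most $Crn^3a$. What remains is zero if $k=0$. If $k\ge1$, it is at most $Crn^2a$, by Lemma \ref{lem:urn} with $A=[t_k,\infty)$ and $f(y)\in\{-1,0,1\}$ chosen to match the signs. This proves \eqref{eq:blocks}.

The ultrametric extensions of $y$ to $[n+1]$ correspond bijectively to the blocks of $y$: one records the deepest block $B$ that $n+1$ joins. On $\{Y^n=y\}$, the indicator of this extension is $\one_{J_B}-\sum_{B'}\one_{J_{B'}}$, where $B'$ runs over the children of $B$. The array $Y^*$ is ultrametric and satisfies the exact identities, so it is extended according to the Markov kernel $\omega_B-\sum_{B'}\omega_{B'}$. Each block occurs in at most two of these differences, and a Markov kernel does not increase $\ell_1$ distances. Thus \eqref{eq:blocks} gives $d_{n+1}\le d_n+Cr^2n^4a$. Since $d_1=0$, we get $d_n\le Cr^2n^5a$. The non-ultrametric arrays are covered by \eqref{eq:notum}.
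\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(3)]
Take $n=m+m^3$. By Lemma \ref{lem:tv} and \eqref{eq:m}, we can couple $(\mu,\sigma^1,\dots,\sigma^n)$ with $((v_\alpha),\alpha^1,\dots,\alpha^n)$ so that the event $E=\{Y^n=Y^{*n}\}$ has $\PP(E^c)\le Cr^2/m$.

For $j\in[m]$ let $p_j=\mu(D_j)$. Let $p_j^*=v_{\alpha^j}$ if $\alpha^j\notin\{\alpha^1,\dots,\alpha^{j-1}\}$, and $p_j^*=0$ otherwise. Let $\hat p_j$ be the fraction of indices $i\in\{m+1,\dots,n\}$ for which $j$ is the least element of $[m]$ with $Y_{ij}=r$. Define $\hat p_j^*$ in the same way from $Y^*$. Given $\mu$ and the first $m$ replicas, $m^3\hat p_j$ is binomial with parameters $m^3$ and $p_j$. Hence
\[
\E\sum_j|\hat p_j-p_j|\le\E\sum_j\sqrt{p_j/m^3}\le1/m,
\]
and the same holds for the starred quantities. On $E$ we have $\hat p=\hat p^*$, so $\E[\sum_j|p_j-p_j^*|;E]\le2/m$. Also $\E(1-\sum_jp_j^*)\le m^{-\gamma}$, by the computation in \eqref{eq:missing} with no error term.

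On $E$, send each block of level $k$ of $Y^m$ to the common ancestor at depth $k$ of the corresponding leaves $\alpha^j$. This embeds a finite rooted subtree of $\cA_r$ into $\cA_r$, and we extend it to an automorphism $\pi$ by a fixed rule. On $E^c$, let $\pi$ be the identity. On $E$, for each $k\in[r]$,
\[
\sum_{|\alpha|=k}|\mu(C_\alpha)-v_{\pi(\alpha)}|\le\sum_j|p_j-p_j^*|+\Big(1-\sum_jp_j^*\Big),
\]
because the last term is the total weight of the leaves other than $\alpha^1,\dots,\alpha^m$. On $E^c$ the left side is at most $2$. The expectation in (3) is therefore at most $r(2/m+m^{-\gamma}+Cr^2/m)$, which is at most $\eps_*$ by \eqref{eq:m}.
\end{proof}

\section{Optimality of the Rates}\label{sec:lower}

In this section we prove Theorem \ref{thm:lower}. We assign overlaps to the levels of a cascade in the wrong order. This preserves the identities but destroys positive definiteness, which we restore by discarding the light leaves.

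\begin{lem}\label{lem:example}
Let $p,M$ be positive integers with $(p/M)^p\le\delta^2/8$, and let $\theta=1/(p+1)$. There is a $\mu$ satisfying $\GG(\delta)$ with $\zeta\{0\}\ge\theta/2$, $\zeta\{1\}\ge1/4$ and
\[
\PP(R_{23}=0,\ R_{12}=R_{13}=1/M)\ge\theta^2/8-\delta^2.
\]
\end{lem}

\begin{proof}
Take an RPC of depth two with parameters $(\theta/2,\theta)$. For leaves $\alpha,\alpha'$, let $Q(\alpha,\alpha')$ be $1$ if they are equal, $0$ if they are distinct siblings, and $1/M$ otherwise. The array $R^*_{ij}=Q(\alpha^i,\alpha^j)$ of sampled leaves is an entrywise function of $Y^*$, so it satisfies the exact identities. The values $1/M$, $0$ and $1$ have probabilities $\theta/2$, $\theta/2$ and $1-\theta$. By the tree structure and the identity with $n=2$,
\[
\PP(R^*_{23}=0,\ R^*_{12}=R^*_{13}=1/M)=\PP(R^*_{23}=0,\ R^*_{12}=1/M)=\theta^2/8.
\]

The restriction of $Q$ to the $M$ heaviest leaves is the matrix
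\[
M^{-1}\mathbf J+\bigoplus_b\,(\mathbf I_b-M^{-1}\mathbf J_b).
\]
Here $b$ runs over the groups of siblings among these leaves, and $\mathbf I$ and $\mathbf J$ denote identity and all-ones matrices. Each group has at most $M$ elements, so the matrix is positive semidefinite. Map these $M$ leaves to the columns of its square root, which are unit vectors in $\R^M\subset\ell_2$, and map all other leaves to $0$. Let $\mu$ be the image of the leaf weights.

Let $\kappa$ be the expected weight of the leaves mapped to $0$. The $M$ heaviest leaves weigh at least as much as the first $M$ in size-biased order. So the stick-breaking representation in the Appendix gives
\[
\kappa\le\prod_{i=1}^M\frac{i\theta}{1-\theta+i\theta}=\prod_{i=1}^M\frac{i}{i+p}=\binom{M+p}{p}^{-1}\le(p/M)^p\le\delta^2/8.
\]
The arrays $R$ and $R^*$ agree on $n$ replicas outside an event of probability at most $n\kappa$. The left side of \eqref{eq:GG} is therefore at most $4(n+1)\kappa+4\kappa\le8n\kappa\le\delta$ for $2\le n\le1/\delta$. The same comparison gives the bounds on $\zeta\{1\}$ and on the triple. Finally $R^*_{12}=0$ implies $R_{12}=0$, so $\zeta\{0\}\ge\theta/2$.
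\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
For (1), take $p=\lfloor1/(2x)\rfloor-1$ and $M=\lfloor\delta^{-13x}/2\rfloor$. Then $p\ge1$, $p\ge1/(6x)$ and $\theta/2\ge x$. For small $\delta$,
\[
(p/M)^p\le(4p)^p\delta^{13/6}\le\delta^2/8.
\]
Lemma \ref{lem:example} applies, and $\theta^2/8-\delta^2\ge x^2/4$ for small $\delta$.

For (2), let $\ell=\log(1/\rho)\in[2\log L,L]$, $M=\lfloor1/\rho\rfloor$ and $p=\lceil6L/\ell\rceil$. For small $\delta$ we have $p\le L/2$, so $p/M\le L\rho\le\rho^{1/2}$. Hence $(p/M)^p\le\delta^3\le\delta^2/8$. Since $1/M\ge\rho$ and $p+1\le8L/\ell$, Lemma \ref{lem:example} gives
\[
\PP(U_\rho)\ge\frac{\ell^2}{512L^2}-\delta^2\ge\frac{\log^2(2/\rho)}{CL^2}.\qedhere
\]
\end{proof}

\section*{Appendix: Ruelle Probability Cascades}

Let $0<\theta_1<\dots<\theta_r<1$. To each vertex $\alpha\in\cA_r$ of depth $k-1<r$, attach an independent Poisson process $(u_{\alpha i})_{i\ge1}$ on $(0,\infty)$ with intensity $\theta_ku^{-1-\theta_k}du$, listed in decreasing order. The weight of a leaf is the product of the $u$'s along its path from the root, normalized so that the leaf weights sum to one. The weight of any other vertex is the total weight of the leaves below it. This is the RPC with parameters $(\theta_k)$ \cite{Rue}. We use the following standard facts; see \cite[Chapter 2]{PanBook} and \cite{PY}.
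\begin{enumerate}
\item For leaves sampled from the weights, the array $Y^*$ of depths of last common ancestors has $\PP(Y^*_{12}<k)=\theta_k$. It satisfies the exact identities: given $Y^{*n}$, the law of $Y^*_{1,n+1}$ is the average of the law of $Y^*_{12}$ and the $n-1$ point masses at $Y^*_{12},\dots,Y^*_{1n}$.
\item The ranked leaf weights have the Poisson--Dirichlet law $PD(\theta_r,0)$. In size-biased order, the mass left after the first $M$ of them has the law of $\prod_{i\le M}(1-V_i)$, with independent $V_i\sim\mathrm{Beta}(1-\theta_r,i\theta_r)$.
\end{enumerate}

\begin{thebibliography}{99}
\bibitem{ACN} N. Ailon, M. Charikar and A. Newman. Aggregating inconsistent information: ranking and clustering. \emph{J. ACM} 55(5), 2008.
\bibitem{AL} P. M. Aronow and P. Lopatto. Overlap structure of mixed even $p$-spin models. arXiv:2609.17442, 2026.
\bibitem{BR} F. Baffioni and F. Rosati. Some exact results on the ultrametric overlap distribution in mean field spin glass models (I). \emph{Eur. Phys. J. B} 17:439--447, 2000.
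\bibitem{BM} D. Blackwell and J. B. MacQueen. Ferguson distributions via P\'olya urn schemes. \emph{Ann. Statist.} 1:353--355, 1973.
\bibitem{CS} S. Chatterjee and L. Sloman. Average Gromov hyperbolicity and the Parisi ansatz. arXiv:1907.03203, 2019.
\bibitem{GG} S. Ghirlanda and F. Guerra. General properties of overlap probability distributions in disordered spin systems. Towards Parisi ultrametricity. \emph{J. Phys. A} 31:9149--9155, 1998.
\bibitem{Jag} A. Jagannath. Approximate ultrametricity for random measures and applications to spin glasses. arXiv:1412.7076, 2014.
\bibitem{MPSTV} M. M\'ezard, G. Parisi, N. Sourlas, G. Toulouse and M. Virasoro. Replica symmetry breaking and the nature of the spin glass phase. \emph{J. Physique} 45:843--854, 1984.
\bibitem{PanUlt} D. Panchenko. The Parisi ultrametricity conjecture. \emph{Ann. of Math.} 177:383--393, 2013.
\bibitem{PanBook} D. Panchenko. \emph{The Sherrington--Kirkpatrick Model}. Springer, 2013.
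\bibitem{PY} J. Pitman and M. Yor. The two-parameter Poisson--Dirichlet distribution derived from a stable subordinator. \emph{Ann. Probab.} 25:855--900, 1997.
\bibitem{Rue} D. Ruelle. A mathematical reformulation of Derrida's REM and GREM. \emph{Comm. Math. Phys.} 108:225--239, 1987.
\bibitem{Tal} M. Talagrand. Construction of pure states in mean field models for spin glasses. \emph{Probab. Theory Related Fields} 148:601--643, 2010.
\bibitem{Yim} J.-H. Yim. A square-root tree-likeness bound from average hyperbolicity. arXiv:2609.18023, 2026.
\bibitem{YG} J.-H. Yim and A. C. Gilbert. Fitting trees to $\ell_1$-hyperbolic distances. \emph{NeurIPS}, 2023. arXiv:2409.01010.
\end{thebibliography}
\end{document}
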